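# EXACT BALANCE WITH I.I.D. CHERNOFF BOUNDS FOR STOCHASTIC DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The first-order Fourier components of a stochastic-depth gradient can be removed in two ways. One can balance each of the $L$ mask coordinates, which is cheap, or stratify, which takes $2^L$ masks. Stratification offers more than lower variance: the moment generating function of every masked average is at most its value under i.i.d. sampling. Coordinate balancing with $M$ masks violates this inequality by a factor of at least $M^{(L-1)/2}$. We determine how many masks are needed to have both exact balance and the inequality. For survival probability $1/2$ the answer is $\Theta(L\log L)$. The upper bound comes from an explicit repulsive reweighting of the balanced design, and it loses nothing in either the exponent or the prefactor. Neither negative correlation nor Lorentzian polynomials, the usual sources of such inequalities, can give this result, since both force $2^L$ masks. We deduce tail bounds for the gradient estimate and for the training loss.

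## 1 INTRODUCTION

Stochastic depth trains a residual network by averaging gradients over random masks of its $L$ blocks. *Structured Sampling for Stochastic Depth* (Anonymous, 2027), cited below as SSSD, expands the gradient in the Fourier basis of the mask cube. It gives two unbiased designs that can remove all first-order components.

- *Coordinate balancing* activates each block in exactly half of the $M$ masks, independently across blocks. It works for any even $M$.
- *Affine stratification* draws one mask from each coset of a subspace. Its covariance never exceeds that of i.i.d. sampling, but removing all $L$ first-order components takes $M=2^L$.

That analysis concerns second moments, whereas the stability of training also depends on rare large errors. Here the designs differ sharply. Stratification satisfies

$$\mathbb E\prod_{j=1}^M f(X_j)\le\big(\mathbb E f(X)\big)^M\qquad\text{for every }f\ge0,\tag{1}$$

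where $X_1,\dots,X_M$ are the sampled masks and $X$ is uniform. It therefore inherits every Chernoff bound of i.i.d. sampling. Coordinate balancing does not satisfy (1). This leads to the question:

> *How many masks does it take to balance every block exactly while keeping every Chernoff bound of independent sampling?*

Our contributions are as follows.

- **The optimal budget.** An exactly balanced design satisfying (1) needs $M\ge\frac12L\ln L$. One exists for every even $M\ge C_0L\ln(2L)$, where $C_0$ is an absolute constant.
- **A separation from negative dependence.** An unbiased balanced design with negatively correlated counts, or with a Lorentzian generating polynomial, needs $M\ge2^L$.
- **Consequences for training.** Without knowing any Fourier coefficient, the design matches or improves the exponential moments of an i.i.d. estimator that subtracts the exact first-order part of the gradient.

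Proofs are in Appendix A.

## 2 RELATED WORK

**Balanced designs.** Coordinate balancing is the binary case of Latin hypercube sampling (McKay et al., 1979). Gnewuch & Hebbinghaus (2021) obtain Chernoff bounds for Latin hypercubes in dimension $d$, for differences of anchored boxes and with a prefactor $e^d$. Doerr & Gnewuch (2021) show that the underlying negative-dependence constant must grow with $d$. We modify the design and obtain prefactor one for all functions on the cube. The leading term of our modification penalizes correlations between columns, an idea used by Owen (1994) to reduce variance.

**Dependent rounding.** Negative correlation gives Chernoff bounds under matroid constraints (Chekuri et al., 2009). Bansal (2019) handles general linear constraints to the accuracy of iterated rounding, but loses a constant factor in the Bernstein exponent. The Gram–Schmidt walk design trades approximate balance against a subgaussian constant (Harshaw et al., 2024), and Ercan (2026) studies convex-order comparisons for vector balancing. We require both the constraints and the comparison (1) to be exact.

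**Entropic independence.** For distributions on subsets, Anari et al. (2021) identify inequalities of the form (1) with entropic independence of constant one. They show that this property holds under all external fields precisely when the generating polynomial is log-concave. We ask for it at a single field. We know of no earlier exactly balanced design satisfying (1) with subexponentially many points.

**Methods.** The lower bound uses the method of types. The upper bound combines Fourier inversion for exact constraints, as in Kuperberg et al. (2017), with the Hubbard–Stratonovich representation of a pair interaction and second-order concentration, as in Bobkov et al. (2017).

## 3 FORMULATION

### 3.1 Masks and Fourier Decomposition

Unless stated otherwise, every survival probability is $1/2$, as in the experiments of SSSD. We code masks as signs $x\in V=\{\pm1\}^L$ and write $\mu$ for the uniform law. For a signed measure $\nu$, put $\nu(f)=\sum_x\nu(x)f(x)$. Call $\nu$ *centered* if $\sum_x\nu(x)\,x=0$.

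At fixed parameters and data, the masked gradient is $g=\bar g+\sum_{S\ne\varnothing}b_S\chi_S$, where $\chi_S(x)=\prod_{\ell\in S}x_\ell$.

A *design* is a law of $(X_1,\dots,X_M)\in V^M$. Its counts are $n_x=\#\{j:X_j=x\}$, its empirical measure is $\hat\nu(x)=n_x/M$, and its estimator is $\hat g=\hat\nu(g)$. The design is *unbiased* if $\mathbb E\hat\nu=\mu$. It is *balanced* if $\hat\nu$ is almost surely centered, which forces $M$ to be even.

The coordinate-balanced design $Q_{\rm FO}$ of SSSD is $\mu^{\otimes M}$ conditioned on balance. The conditioning event has probability $\pi_M^L$, where

$$\frac1{2M}\le\pi_M:=2^{-M}\binom M{M/2}\le M^{-1/2}.$$

### 3.2 Laplace Dominance

**Definition 3.1.** *A design is Laplace dominant if it satisfies (1).*

**Proposition 3.2.**

*(a) A Laplace dominant design is unbiased, and $\operatorname{Cov}(\hat g)\preceq\operatorname{Cov}(\hat g_{\rm iid})$ for every $g$.*

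*(b) Independent draws from laws $\mu_1,\dots,\mu_M$ with average $\mu$ are Laplace dominant. This includes every equiprobable stratification of SSSD.*

*(c) For $Q_{\rm FO}$ and a suitable $f$, the left side of (1) is at least $M^{(L-1)/2}$ times the right side.*

## 4 FIRST-ORDER ELIMINATION UNDER LAPLACE DOMINANCE

### 4.1 Lower Bounds

**Theorem 4.1 (Necessary budgets).** *Consider an unbiased balanced design.*

*(a) If it is Laplace dominant, then $M\ge\frac12L\ln L$.*

*(b) If $\operatorname{Cov}(n_x,n_y)\le0$ for all $x\ne y$, or if the polynomial $f\mapsto\mathbb E\prod_jf(X_j)$ is Lorentzian, then $2^L$ divides $M$.*

Part (b) covers all stratifications, affine or not. It also covers negatively associated and strongly Rayleigh samples.

### 4.2 The Repulsive Balanced Design

**Construction.** Fix a sufficiently small absolute constant $\varepsilon>0$ and put $\beta=\varepsilon^5$. For $|t|\le\varepsilon/4$ define

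$$\phi(t)=\frac\varepsilon2\Big(1-\sqrt{1-4t/\varepsilon}\Big),\qquad k(t)=\phi(t)-t=\frac{\phi(t)^2}{\varepsilon}.$$

Call a probability measure $\nu$ on $V$ *regular* if it is centered and

$$\|\nu(xx^\top)-I\|_{\rm op}\le\beta,\qquad\sup_{\vartheta\in\mathbb R^L}\big|\nu(e^{i\langle\vartheta,x\rangle})-\mu(e^{i\langle\vartheta,x\rangle})\big|\le\beta.\tag{2}$$

The *repulsive balanced design* is

$$Q(x_1,\dots,x_M)\ \propto\ \mathbf 1\{\hat\nu\text{ is regular}\}\,\exp\Big(-\sum_{j<j'}k\big(\langle x_j,x_{j'}\rangle/M\big)\Big).$$

It is invariant under flipping any one coordinate in all masks, so each mask is uniform.

**Theorem 4.2 (Exact balance with Laplace dominance).** *Let $M$ be even with $L\ln(2M)\le\varepsilon^{20}M$. Then $Q$ is well defined, balanced and Laplace dominant. In particular, there is an absolute $C_0$ such that this holds for all even $M\ge C_0L\ln(2L)$.*

**Why this weight?** The following is motivation only. Under $Q_{\rm FO}$, two masks have joint density about $e^{-t}$ relative to independence, where $t=\langle x,y\rangle/M$. The positive even Taylor coefficients of $e^{-t}$ are the amplification of even orders found in SSSD. Our weight changes the density to about $e^{-\phi(t)}$, whose nonconstant coefficients are all negative. Condition (2) removes degenerate samples for which balance is unusually easy to achieve.

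**Other targets.** Any $d$ characters that are linearly independent over $\mathbb F_2$ become coordinates after a change of basis. Sampling the remaining coordinates independently shows that the optimal budget for cancelling them is $\Theta(d\log d)$. Affine stratification uses $2^d$ masks, and also cancels their span.

**General survival probabilities.** The latent lift of SSSD preserves Laplace dominance. With our design it attains, using $O(L\log L)$ masks, the first-order attenuation that SSSD obtains with $2^L$ (Appendix B).

## 5 TRAINING BENEFITS OF LAPLACE DOMINANCE

In this section the design is balanced and Laplace dominant. Our benchmark is the control-variate estimator $\hat g_{\rm cv}$, the average of $g-\sum_\ell b_{\{\ell\}}\chi_{\{\ell\}}$ over $M$ i.i.d. masks. Computing it would require all the first-order coefficients.

### 5.1 Tails and a Single Step

**Theorem 5.1.**

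*(a) For every convex set $\mathcal C$ of probability measures on $V$,*

$$\Pr(\hat\nu\in\mathcal C)\le\exp\Big(-M\inf\{\mathrm{KL}(\nu\|\mu):\nu\in\mathcal C,\ \nu\text{ centered}\}\Big).$$

*(b) For every vector $v$ and every $\lambda\ge0$, the value of $\mathbb E\,e^{\langle v,\hat g\rangle+\lambda\|\hat g\|^2}$ is at most its value for $\hat g_{\rm cv}$, and at most its value for $\hat g_{\rm iid}$. Moreover, $\operatorname{Cov}(\hat g)\preceq\frac1M\sum_{|S|\ge2}b_Sb_S^\top$.*

Part (a) is the i.i.d. inequality of Csiszár (1984), with the infimum restricted to centered measures. For the update $\theta_{t+1}=\theta_t-\alpha\hat g$, part (b) compares $\mathbb E_t\exp(\lambda\|\theta_{t+1}-\theta^\star\|^2)$ across the estimators for all $\lambda\ge0$. The mean-square comparison in Theorem 5.1 of SSSD is the derivative of this one at $\lambda=0$.

### 5.2 Training Loss

Let $\mathcal L\ge0$ be the excess loss over $\theta^\star$. As in SSSD, assume that the iterates stay in a region where $\langle\bar g(\theta),\theta-\theta^\star\rangle\ge c\mathcal L(\theta)$ and $\|\bar g(\theta)\|^2\le B\mathcal L(\theta)$. Draw fresh masks at each step. For $\lambda>0$, define, with the supremum over that region,

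$$\Psi_\lambda=\sup_\theta\Big\{\frac1\lambda\ln\mathbb E\,e^{\lambda\|\theta-\theta^\star-\alpha\hat g_{\rm cv}\|^2}-\|\theta-\theta^\star-\alpha\bar g\|^2\Big\}.$$

At each $\theta$, the expression in braces tends to $\frac{\alpha^2}M\sum_{|S|\ge2}\|b_S\|^2$ as $\lambda\to0$.

**Theorem 5.2 (High-probability loss bound).** *If $0<\alpha\le c/B$ and $u>0$, then with probability at least $1-e^{-u}$,*

$$\frac1T\sum_{t=0}^{T-1}\mathcal L(\theta_t)\le\frac{\|\theta_0-\theta^\star\|^2+u/\lambda}{\alpha cT}+\frac{\Psi_\lambda}{\alpha c}.$$

## 6 CONCLUSION

Exact first-order elimination is compatible with every i.i.d. Chernoff bound, and the required number of masks has order $L\log L$. The exponential cost of stratification comes from its negative correlation and is not needed for its tail guarantee.

The result settles the order of the budget but does not give a practical sampler. The constant $C_0$ is very large, we do not give a polynomial-time exact sampling algorithm, and we report no experiments. The sharp constant remains open, as does exact balance for survival probabilities other than $1/2$.

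## A PROOFS

### A.1 Proof of Proposition 3.2

(a) Taking $f=e^{\langle v,g\rangle/M}$ gives $\mathbb Ee^{\langle v,\hat g\rangle}\le\mathbb Ee^{\langle v,\hat g_{\rm iid}\rangle}$, with equality at $v=0$. So the gradients at $0$ agree and the Hessians are ordered.

(b) The arithmetic–geometric mean inequality gives $\prod_j\mu_j(f)\le\mu(f)^M$.

(c) Let $f$ be the indicator of $\{\mathbf 1,-\mathbf 1\}$. The left side of (1) is the probability that all $L$ columns coincide. This equals $\binom M{M/2}^{-(L-1)}=\pi_M^{-(L-1)}\mu(f)^M$. ∎

### A.2 Proof of Theorem 4.1

(a) Fix a count vector $n$ and apply (1) with $f(x)=n_x$. This gives

$$\Pr(n)\le\frac{M^M2^{-LM}}{\prod_xn_x^{n_x}}\le\frac{M^M}{M!}\Pr\nolimits_{\rm iid}(n).$$

Summing over balanced $n$ yields $1\le(M^M/M!)\,\pi_M^L\le e^MM^{-L/2}$, so $M\ge\frac12L\ln M$. The inequality $1\le(M^M/M!)\,\pi_M^L$ also forces $L<M$. For $M=2,4$ this is a direct check, and for $M\ge6$ it follows from $\pi_M\le5/16<1/e$.

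(b) Since $\sum_xn_x=M$, the covariance matrix of the counts has zero row sums. Hence

$$0=\mathbb E\Big\|\sum_xn_x\,x\Big\|^2=-\frac12\sum_{x\ne y}\operatorname{Cov}(n_x,n_y)\,\|x-y\|^2.$$

If the off-diagonal covariances are nonpositive, they all vanish. Then the variances vanish too, and the counts are deterministic.

A Lorentzian polynomial has M-convex support (Brändén & Huh, 2020). If its support contains two count vectors, it therefore contains two that differ by replacing a single mask. These cannot both be balanced, so again the counts are deterministic.

In both cases unbiasedness gives $n_x=M/2^L$, which must be an integer. ∎

### A.3 Proof of Theorem 4.2

We must show that a certain polynomial on the simplex is maximized at $\mu$. We first prove this among regular measures, up to an exponentially small error. We then show that every maximizer is regular, and remove the error.

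**Conventions.** Constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon$. The Euclidean norm is $|\cdot|$. Put

$$\delta=\varepsilon^{18},\qquad\zeta=e^{-\varepsilon^{11}M}.$$

The hypothesis gives $L/M\le\varepsilon^{20}$, $(2M)^L\le e^{\delta M}$ and $\zeta\le(2M)^{-L/\varepsilon^9}$. A probability measure is *admissible* if it satisfies (2) with $2\beta$ in place of $\beta$. It need not be centered.

**The kernel.** We regard functions of $t=\langle x,y\rangle/M$ as kernels on $V$. Each power $t^m$ is a nonnegative combination of the kernels $\chi_S(x)\chi_S(y)$.

The Taylor coefficients of $\phi$ are Catalan numbers times powers of $1/\varepsilon$, so $\phi_m\ge1$ for $m\ge1$. Since $\phi^2=\varepsilon(\phi-t)$,

$$\phi^m\le\varepsilon^{m-1}\phi\quad\text{coefficientwise, for all }m\ge1.\tag{3}$$

Also $|\phi(t)|\le2|t|$. Thus $0\le k\le4t^2/\varepsilon$, and $k=(t+k)^2/\varepsilon=t^2/\varepsilon+O(|t|^3/\varepsilon^2)$.

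Let $k^\circ=k-\mu^{\otimes2}(k)$. This removes the constant Fourier term, so $k^\circ$ is positive semidefinite and has zero row means under $\mu$. Write $k^\circ(x,y)=\langle\kappa(x),\kappa(y)\rangle$ and $k_0=k^\circ(x,x)\le\delta$.

An admissible $\nu$ has $\nu(yy^\top)\preceq2I$. For all $x\in V$ and all vectors $\gamma$, it follows that

$$\sum_y\nu(y)|k^\circ(x,y)|\le\frac{12L}{\varepsilon M^2}\le\frac\delta M,\qquad\nu\big(\langle\gamma,\kappa\rangle^2\big)\le\frac\delta M|\gamma|^2.\tag{4}$$

The second bound follows from the first by the Schur test.

For a signed measure $h$ of total mass zero, define the norm

$$\|h\|^2=M^2h^{\otimes2}(\phi)=M\Big|\sum_xh(x)\,x\Big|^2+M^2h^{\otimes2}(k^\circ).$$

For $S\ne\varnothing$, the coefficient of $\chi_S(x)\chi_S(y)$ in $\phi$ is at least $M^{-|S|}$. By Parseval's identity,

$$\|h\|^2\ge(2M)^{-L}\max_x\big(h(x)/\mu(x)\big)^2.\tag{5}$$

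**The polynomials.** Let $U=\sum_{j<j'}k^\circ(x_j,x_{j'})$, and define

$$P(\nu)=\pi_M^{-L}\int\mathbf 1\{\hat\nu\text{ regular}\}\,e^{-U}d\nu^{\otimes M},\qquad\tilde P(\nu)=\pi_M^{-L}\int\mathbf 1\{\hat\nu\text{ centered}\}\,e^{-U}d\nu^{\otimes M}.$$

Then $P\le\tilde P$. For $\nu=f\mu/\mu(f)$ we have $\mathbb E_Q\prod_jf(X_j)=\mu(f)^MP(\nu)/P(\mu)$. So it suffices to prove that $P(\mu)>0$ and that $\mu$ maximizes $P$ over probability measures.

Coordinate flips preserve both polynomials and act transitively on $V$. Hence their derivatives at $\mu$ vanish in every direction of total mass zero.

**An integral representation.** Let $\vartheta_1,\dots,\vartheta_L$ be independent with density $\cos^M\vartheta/(\pi\pi_M)$ on $(-\pi/2,\pi/2)$, and set $\tau_\ell=\tan\vartheta_\ell$. Then $\tau_\ell$ has density proportional to $(1+\tau^2)^{-M/2-1}$, with

$$\sigma^2:=\mathbb E\tau_\ell^2=\frac1{M-1},\qquad\mathbb E\tau_\ell^4=\frac3{(M-1)(M-3)}\le9\sigma^4.$$

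Let $G$ be an independent standard Gaussian vector, and define

$$\xi(x)=\langle G,\kappa(x)\rangle,\qquad w(x)=e^{i\xi(x)+k_0/2}\prod_\ell(1+i\tau_\ell x_\ell),\qquad Y_\nu=M(\nu(w)-1).$$

For even $s$ we have $\mathbf 1\{s=0\}=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{i\vartheta s}d\vartheta$. Apply this to each column sum, and use $e^{i\vartheta_\ell x_\ell}=\cos\vartheta_\ell\,(1+i\tau_\ell x_\ell)$ together with the Gaussian characteristic function. The result is

$$\tilde P(\nu)=\mathbb E\,\nu(w)^M=\mathbb E\,(1+Y_\nu/M)^M.\tag{6}$$

All gradients and Hessians below are taken in the variables $(\tau/\sigma,G)$.

A real function $F$ that is multilinear in $\tau$ has an orthogonal expansion $F=\sum_nF_n$, where $n$ is the degree in $\tau$ plus the Hermite degree in $G$. We use

$$\mathbb E|\nabla F|^2=\sum_nn\,\mathbb EF_n^2,\qquad\|F\|_{L^4}^2\le\sum_n3^n\,\mathbb EF_n^2.\tag{7}$$

The inequality is $(2,4)$-hypercontractivity. It holds for Gaussian variables and for symmetric variables with $\mathbb E\tau^4\le9\sigma^4$, and it tensorizes (O'Donnell, 2014, Chapters 9–11).

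The first lemma says that perturbing $\mu$ changes $Y_\mu$ by an almost purely imaginary amount.

**Lemma A.1.** *Let $h$ have total mass zero, and let $D=Mh(w)$. Write $D=\sum_{n\ge1}i^nD_n$ and $Y_\mu=\sum_{n\ge1}i^nY_{\mu,n}$, with real components of degree $n$. Then*

$$\mathbb ED_1^2=(1+O(\varepsilon))\|h\|^2,\qquad\sum_{n\ge2}3^n\,\mathbb ED_n^2=O(\varepsilon)\|h\|^2,\qquad\sum_{n\ge1}3^n\,\mathbb EY_{\mu,n}^2=O(\varepsilon^2).$$

*Proof.* The Hermite generating function gives $w=\sum_ni^nw_n$ with $w_n$ real, $w_0=1$ and $w_1(x)=\langle\tau,x\rangle+\xi(x)$. It also gives

$$K(x,y):=\sum_n3^n\,\mathbb E\,w_n(x)w_n(y)=A\,e^{3k^\circ},\qquad A=\prod_\ell(1+3\sigma^2x_\ell y_\ell).$$

Because $x_\ell y_\ell=\pm1$, we have $A=(1-9\sigma^4)^{L/2}e^{\lambda t}$, where $\lambda=M\operatorname{artanh}(3\sigma^2)\in[3,3+\varepsilon]$.

The formula for $w_1$ gives $\|h\|^2\le\mathbb ED_1^2\le M\sigma^2\|h\|^2$, which is the first claim.

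Coefficientwise in $t$, (3) gives

$$K\le e^{\lambda\phi}\le1+\frac{e^{\lambda\varepsilon}-1}{\varepsilon}\,\phi.$$

Now $h^{\otimes2}(t^m)\ge0$ for $m\ge1$, and $h^{\otimes2}(1)=0$. Therefore

$$\sum_{n\ge1}3^n\,\mathbb ED_n^2=M^2h^{\otimes2}(K)\le(3+O(\varepsilon))\|h\|^2.$$

Subtracting the term $n=1$ proves the second claim.

The third sum equals $M^2(\mu^{\otimes2}(K)-1)$. Under $\mu^{\otimes2}$, the variable $t$ is symmetric, with second moment $m_2=L/M^2$ and fourth moment at most $3m_2^2$. The means of $A$ and $k^\circ$ are $1$ and $0$. Also $A=1+\lambda t+O(t^2+m_2)$ and $k^\circ=O((t^2+m_2)/\varepsilon)$. Hence

$$\mu^{\otimes2}(K)-1=3\mu^{\otimes2}\big((A-1)k^\circ\big)+O(m_2^2/\varepsilon^2)=3\lambda\,\mu^{\otimes2}(tk)+O(m_2^2/\varepsilon^2).$$

Since $tk=t^3/\varepsilon+O(t^4/\varepsilon^2)$ and $t^3$ has mean zero, this is $O(m_2^2/\varepsilon^2)$. Multiplying by $M^2$ gives $O(L^2/(\varepsilon M)^2)=O(\varepsilon^2)$. ∎

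For admissible $\nu$, define the convex set

$$\Omega=\big\{(\tau,G):\ |\tau|\le\varepsilon^2,\ (\nu+\mu)(\xi^2)\le\beta^2\big\}.$$

**Lemma A.2 (Negligible contributions).** *Each of the following is at most $\zeta$:*

$$\Pr(\Omega^c),\qquad\mathbb E\big[|\nu(w)|^M;\Omega^c\big],\qquad\mathbb E\big[|\mu(w)|^M;\Omega^c\big],\qquad\tilde P(\mu)-P(\mu).$$

*Proof.* By (4), $M(\nu+\mu)(\xi^2)$ is a Gaussian quadratic form with eigenvalues in $[0,2\delta]$. Its trace is $2Mk_0\le2\delta M$. Its exponential therefore has mean at most $e^{4\delta M}$, so the second condition in $\Omega$ fails with probability at most $e^{-(\beta^2-4\delta)M}$.

If $|\tau|>\varepsilon^2$, then $\prod_\ell\cos\vartheta_\ell\le(1+|\tau|^2)^{-1/2}\le1-4\beta$. This event has probability at most $\pi_M^{-L}e^{-4\beta M}$. Together these bounds give $\Pr(\Omega^c)\le\zeta$.

Let $\mathbb E'$ denote expectation with $\vartheta$ uniform instead. Then

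$$\mathbb E\big[|\nu(w)|^M;\Omega^c\big]=\pi_M^{-L}e^{Mk_0/2}\;\mathbb E'\big[|\nu(e^{i\langle\vartheta,x\rangle+i\xi})|^M;\Omega^c\big],$$

and the prefactor is at most $e^{2\delta M}$. The modulus on the right is at most $1$. If $|\tau|>\varepsilon^2$ and $\nu(\xi^2)\le\beta^2$, admissibility bounds it by $\prod_\ell\cos\vartheta_\ell+3\beta\le1-\beta$. The total is at most

$$e^{2\delta M}\big(e^{-(\beta^2-4\delta)M}+e^{-\beta M}\big)\le\zeta.$$

The same argument applies to $\mu$.

Finally, $U\ge-Mk_0/2$ because $k^\circ$ is positive semidefinite. So $\tilde P(\mu)-P(\mu)$ is at most $e^{2\delta M}$ times the probability that an i.i.d. sample violates (2). For an absolute $c>0$, the first condition in (2) fails with probability at most $2\cdot9^Le^{-c\beta^2M}$, by a net argument and Bernstein's inequality (Vershynin, 2018, Section 4.6).

The difference in the second condition is $2\pi$-periodic in each coordinate and $2L$-Lipschitz for $\ell_\infty$. A grid of $M^L$ points thus determines its supremum to within $2\pi L/M\le\beta/2$. By Hoeffding's inequality, this condition fails with probability at most $4M^Le^{-c\beta^2M}$. Since $\beta^2=\varepsilon^{10}$, the last claim follows. ∎

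**Lemma A.3 (Exponential moments).** *Let $\nu$ be admissible and $h=\nu-\mu$. On $\Omega$ we have $|Y_\nu|=O(\varepsilon^2M)$. For real $a,b$ with $|a|,|b|\le8$,*

$$\mathbb E\big[e^{a\operatorname{Re}Y_\nu+b\operatorname{Im}Y_\nu};\Omega\big]\le\exp\Big(O(\varepsilon^2)+O(\varepsilon+b^2)\|h\|^2\Big).$$

*The same bounds hold for $Y_\mu$ on this $\Omega$, with $0$ in place of $h$.*

*Proof.* We treat $Y_\nu$; the argument for $Y_\mu$ is identical. On $\Omega$ we have $w=|w|e^{i\langle\vartheta,x\rangle+i\xi}$, with $|w|=1+O(\varepsilon^4)$ and $|\vartheta|\le\varepsilon^2$. Hence

$$\nu(|w-1|^2)=O(\varepsilon^4),\tag{8}$$

which gives the first assertion.

*The Hessian is small.* Let $\partial$ be differentiation in a unit direction $(v,\gamma)$, and put $s=\langle v,x\rangle$. Differentiating $\log w$ twice gives, on $\Omega$,

$$\sigma^{-2}\partial^2w=w\big[(is+r)^2+|v|^2+O(\varepsilon^2)\big],$$

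where

$$r(x)=\sum_\ell v_\ell\,\frac{\tau_\ell-i\tau_\ell^2x_\ell}{1+\tau_\ell^2}+\frac{i}{\sigma}\langle\gamma,\kappa(x)\rangle.$$

By admissibility and (4), $\nu(|r|^2)=O(\varepsilon^4)$ and $\nu(s^2)=|v|^2+O(\beta)$. With (8), this yields

$$\sigma^{-2}\nu(\partial^2w)=-\nu\big((w-1)s^2\big)+O(\varepsilon^2).$$

Write $s^2=\psi(s)+\frac2\varepsilon(1-\cos(\sqrt\varepsilon\,s))$, where $0\le\psi(s)\le\varepsilon s^4/12$. The two admissibility conditions give $\nu(\psi)\le\mu(\psi)+O(\beta/\varepsilon)=O(\varepsilon)$. Consequently

$$\nu(|w-1|s^2)\le3\nu(\psi)+\frac4\varepsilon\,\nu(|w-1|)=O(\varepsilon).$$

Since $M\sigma^2\le2$, we obtain $|\partial^2Y_\nu|=O(\varepsilon)$. So $F=a\operatorname{Re}Y_\nu+b\operatorname{Im}Y_\nu$ is bounded on $\Omega$, and its gradient is $\frac14$-Lipschitz there.

*Concentration.* Let $R$ be the law of $(\tau/\sigma,G)$ conditioned on $\Omega$. It has convex support, and its potential has Hessian at least $\frac12I$. Such a law satisfies the logarithmic Sobolev and transport inequalities (Bobkov & Ledoux, 2000):

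$$\mathrm{KL}(R'\|R)\le\mathbb E_{R'}\Big|\nabla\ln\frac{dR'}{dR}\Big|^2,\qquad W_2^2(R',R)\le4\,\mathrm{KL}(R'\|R).$$

For $0<u\le1$, take $R'\propto e^{uF}R$ and write $H_u=\mathrm{KL}(R'\|R)<\infty$. An optimal coupling and the Lipschitz bound give

$$H_u\le u^2\,\mathbb E_{R'}|\nabla F|^2\le2u^2\Big(\mathbb E_R|\nabla F|^2+\frac{4H_u}{16}\Big).$$

Thus $H_u\le4u^2\,\mathbb E_R|\nabla F|^2$. The derivative of $u^{-1}\ln\mathbb E_Re^{uF}$ is $H_u/u^2$, so

$$\ln\mathbb E_Re^F\le\mathbb E_RF+4\,\mathbb E_R|\nabla F|^2.$$

Since $\mathbb EF=0$, Lemma A.2 and (7) give $|\mathbb E_RF|\le2\sqrt\zeta\,\|F\|_{L^2}\le\zeta+\mathbb E|\nabla F|^2$. Therefore

$$\ln\mathbb E[e^F;\Omega]\le\zeta+9\,\mathbb E|\nabla F|^2.$$

Now $Y_\nu=Y_\mu+D$, and its real part contains only even degrees $n\ge2$. Lemma A.1 and (7) give $\mathbb E|\nabla F|^2=O(\varepsilon^2)+O(\varepsilon+b^2)\|h\|^2$. ∎

**Lemma A.4 (Approximate maximality).** *We have $\tilde P(\mu)=1+O(\varepsilon)$. For regular $\nu$ and $h=\nu-\mu$,*

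$$\tilde P(\nu)\le\tilde P(\mu)-\tfrac13\min\{\|h\|^2,\sqrt\varepsilon\}+O(M\zeta).$$

*Proof.* By Lemma A.1 and (7), $\|Y_\mu\|_{L^4}=O(\varepsilon)$ and $\|D\|_{L^4}=O(\|h\|)$. Summing Lemma A.3 over the four sign choices gives

$$\mathbb E[e^{8|Y_\mu|};\Omega]=O(1),\qquad\mathbb E[e^{8|Y_\nu|};\Omega]\le e^{O(1+\|h\|^2)}.\tag{9}$$

These bounds hold for every admissible $\nu$. The first assertion now follows from (6), Lemma A.2 and $|(1+y/M)^M-1|\le|y|e^{|y|}$.

*Case 1: $\|h\|^2\le\sqrt\varepsilon$.* Put $T=|Y_\mu|+|Y_\nu|$. Taylor's formula along the segment from $Y_\mu$ to $Y_\nu$ gives

$$\nu(w)^M=\mu(w)^M+\mu(w)^{M-1}D+\frac{M-1}{2M}D^2+O(|D|^2Te^T).$$

We integrate each term over $\Omega$.

- The left side and the first term give $\tilde P(\nu)$ and $\tilde P(\mu)$, each to within $\zeta$.
- The full expectation of the linear term is a derivative of $\tilde P$ at $\mu$, so it is zero. Its part on $\Omega^c$ has modulus at most $2M\zeta$, by Lemma A.2 and Hölder's inequality.
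- By Lemma A.1, $\mathbb ED^2=\sum_n(-1)^n\mathbb ED_n^2=-(1+O(\varepsilon))\|h\|^2$. The part on $\Omega^c$ is $O(\sqrt\zeta\,\|h\|^2)$.
- By (9), the remainder is at most a constant times $\|D\|_{L^4}^2\,\|T\|_{L^4}\,\mathbb E[e^{4T};\Omega]^{1/4}=O(\varepsilon^{1/4})\|h\|^2$.

Adding these proves the claim in this case.

*Case 2: $\|h\|^2>\sqrt\varepsilon$.* We shift the Gaussian contour. Let $\gamma=M\nu(\kappa)$ and $u(x)=\langle\gamma,\kappa(x)\rangle$. Since $\nu$ is centered and $\mu(\kappa)=0$, the definition of the norm and (4) give

$$|\gamma|^2=M\nu(u)=\|h\|^2,\qquad|u|\le\delta,\qquad M\nu(u^2)\le\delta\|h\|^2.$$

The identity $\mathbb EF(G)=e^{|\gamma|^2/2}\,\mathbb E[F(G+i\gamma)e^{-i\langle\gamma,G\rangle}]$ holds for $F(G)=e^{i\langle a,G\rangle}$. For fixed $\tau$, the function $\nu(w)^M$ is a finite combination of such exponentials. The shift replaces $w$ by $we^{-u}$. With $\nu'=e^{-u}\nu/\nu(e^{-u})$, we obtain

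$$\tilde P(\nu)\le e^{\|h\|^2/2}\,\nu(e^{-u})^M\,\mathbb E|\nu'(w)|^M\le e^{-(1/2-\delta)\|h\|^2}\,\mathbb E|\nu'(w)|^M,\tag{10}$$

where we used $e^{-u}\le1-u+u^2$.

Write $\nu'=(1+f)\nu$. Then $|f|\le3\delta$, so $\nu'$ is admissible. Also $\nu(f^2)\le2\nu(u^2)$. By (4) and $\nu(xx^\top)\preceq2I$,

$$\|\nu'-\nu\|^2\le(2+\delta)M\nu(f^2)\le\|h\|^2.$$

Hence $\|\nu'-\mu\|\le2\|h\|$.

Let $Y=Y_{\nu'}$, and let $\Omega$ now be the set associated with $\nu'$. On $\Omega$, Lemma A.3 gives

$$|\nu'(w)|^M\le\exp\Big(\operatorname{Re}Y+\frac{|Y|^2}{2M}\Big)\le\exp(\operatorname{Re}Y+\varepsilon|Y|).$$

Hölder's inequality, Lemmas A.2 and A.3, and (9) then yield

$$\mathbb E|\nu'(w)|^M\le\zeta+\mathbb E\big[e^{\operatorname{Re}Y/(1-\varepsilon)};\Omega\big]^{1-\varepsilon}\,\mathbb E\big[e^{|Y|};\Omega\big]^{\varepsilon}\le e^{O(\varepsilon)(1+\|h\|^2)}.$$

Substituting into (10) gives, for small $\varepsilon$,

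$$\tilde P(\nu)\le1-\tfrac25\sqrt\varepsilon\le\tilde P(\mu)-\tfrac13\sqrt\varepsilon.\qquad∎$$

**Completion of the proof.** Lemmas A.2 and A.4 give $P(\mu)=1+O(\varepsilon)$. In particular, $Q$ is well defined. Let $\nu$ maximize $P$ over probability measures.

*The maximizer is regular.* The Lagrange condition and Euler's identity give $\nu(x)\,\partial_xP(\nu)=MP(\nu)\,\nu(x)$ for every $x$. Equivalently,

$$\nu=\frac{\pi_M^{-L}}{P(\nu)}\int\hat\nu\;\mathbf 1\{\hat\nu\text{ regular}\}\,e^{-U}\,d\nu^{\otimes M}.$$

So $\nu$ is an average of regular measures. Regularity is a convex condition, and hence $\nu$ is regular.

*The maximizer is $\mu$.* Suppose not. Write $\nu=\mu+s_*h$ with $s_*>0$ and $\max_x|h(x)|/\mu(x)=1$. Then $h$ is centered. Put $p(s)=P(\mu+sh)$ and $\Lambda=(2M)^{-L}$.

Combine $P\le\tilde P$, Lemmas A.2 and A.4, and (5). Since $\zeta\le\Lambda^{1/\varepsilon^9}$, whenever $\mu+sh$ is regular we have

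$$p(s)\le p(0)-\tfrac13\min\{\Lambda s^2,\sqrt\varepsilon\}+\Lambda^{20}.\tag{11}$$

As $p(s_*)\ge p(0)$, this forces $s_*<s_0:=\Lambda^5$.

The measure $\mu+s_0h$ is also regular, because $|h|\le\mu$ pointwise and $s_0\le\beta$. Let $q(s)=(p(s)-p(0))/s^2$. By (11), $q(s_0)\le-\Lambda/3+\Lambda^{10}$.

Expand $p(s)=\sum_mp_ms^m$. Symmetry gives $p_1=0$, and $|h|\le\mu$ gives $|p_m|\le\binom MmP(\mu)\le2M^m/m!$. Thus for $0<s\le s_0$,

$$|q(s)-p_2|\le M^3s_0\le\Lambda^2.$$

It follows that $q(s_*)\le-\Lambda/3+\Lambda^{10}+2\Lambda^2<0$. This contradicts maximality, so $\nu=\mu$. ∎

### A.4 Proof of Theorem 5.1

(a) Let $E=\{\hat\nu\in\mathcal C\}$ have positive probability, and put $\nu=\mathbb E[\hat\nu\mid E]$. This measure is centered and lies in $\mathcal C$. Apply (1) with $f=\nu/\mu$, and then Jensen's inequality conditionally on $E$:

$$1\ge\Pr(E)\,\mathbb E\big[e^{M\hat\nu(\ln f)}\mid E\big]\ge\Pr(E)\,e^{M\,\mathrm{KL}(\nu\|\mu)}.$$

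(b) By balance, subtracting the first-order part of $g$ does not change $\hat g$. Apply (1) to exponentials of both versions of $g$. This proves both comparisons for $\lambda=0$, and the covariance bound follows as in Proposition 3.2(a). For $\lambda>0$, average the case $\lambda=0$ using $e^{\lambda\|y\|^2}=\mathbb E\,e^{\sqrt{2\lambda}\langle G,y\rangle}$ with $G$ standard Gaussian. ∎

### A.5 Proof of Theorem 5.2

Let $e_t=\theta_t-\theta^\star$ and $N_t=\|e_{t+1}\|^2-\|e_t-\alpha\bar g(\theta_t)\|^2$. The two assumptions and $\alpha\le c/B$ give

$$\alpha c\,\mathcal L(\theta_t)\le\|e_t\|^2-\|e_{t+1}\|^2+N_t.$$

By Theorem 5.1(b), $\mathbb E_te^{\lambda N_t}\le e^{\lambda\Psi_\lambda}$. Iterating and applying Markov's inequality shows that $\sum_{t<T}N_t\le T\Psi_\lambda+u/\lambda$ with probability at least $1-e^{-u}$. Summing the displayed inequality over $t<T$ completes the proof. ∎

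## B GENERAL SURVIVAL PROBABILITIES

Let $\mu_p$ be the product law with survival probabilities $p_\ell\in(0,1)$, and let $b_S$ be the coefficients of $g$ in its orthonormal product basis. Put

$$m_\ell=\min\{p_\ell,1-p_\ell\},\qquad\rho_\ell=\frac{m_\ell}{\sqrt{p_\ell(1-p_\ell)}}.$$

Draw $(X_1,\dots,X_M)$ from $Q$. Following SSSD, activate block $\ell$ in mask $Z_j$ with probability $p_\ell+m_\ell X_{j\ell}$, independently over $j$ and $\ell$ given the signs.

**Proposition B.1.** *Under the hypothesis of Theorem 4.2, each $Z_j$ has law $\mu_p$, and $\mathbb E\prod_jf(Z_j)\le\mu_p(f)^M$ for every $f\ge0$. Moreover,*

$$\operatorname{Cov}(\hat g_{\rm iid})-\operatorname{Cov}(\hat g)\succeq\frac1M\sum_\ell\rho_\ell^2\,b_{\{\ell\}}b_{\{\ell\}}^\top.$$

*Proof.* Each $X_j$ is uniform, so $Z_j\sim\mu_p$. The product inequality is (1) applied to $x\mapsto\mathbb E[f(Z)\mid X=x]$.

For the covariance, condition on the signs. The expected conditional covariance is the same as under i.i.d. sampling. The conditional mean of $g(Z)$ given $X=x$ is $\bar g+\sum_{S\ne\varnothing}\big(\prod_{\ell\in S}\rho_\ell\big)b_S\chi_S(x)$. Applying the covariance bound of Theorem 5.1(b) to this function gives the claim. ∎
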